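# INTERSECTING HALF CUBES CHOSEN BY AN ADVERSARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each step an adversary is shown $2^b$ independent random half cubes of $\{-1,1\}^N$ and keeps one, without seeing the future. Assume that $b$ and $N/b$ tend to infinity. We construct a strategy that empties the intersection in $(1+o(1))M_0$ steps, where $M_0=\min\big(N\sqrt{2/b},\,\frac N{2b}\log_2(Nb)\big)$. We prove that this order is always optimal, and that the constant is optimal when $b\le(\log_2N)^2/5000$ or $b\ge(\ln N)^{200}$. The lower bounds hold whenever each half cube lacks at most $b$ bits of min-entropy given the past.

## 1. Introduction.

Let $\lambda_N$ be the uniform probability on $Q_N=\{-1,1\}^N$. A sequence of *patterns* $\xi^k\in Q_N$ determines the intersections of half cubes
$$H_M=\{x\in Q_N;\ \forall k\le M,\ \xi^k\cdot x\ge0\}.$$
For independent uniform patterns, Kim and Roche [K-R] showed that $H_M$ becomes empty when $M$ is of order $N$. Talagrand strengthened their lower bound as follows.

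**Theorem A** [T1]. *There are $\alpha_0,\theta,L>0$ such that, for independent uniform patterns, $\alpha\le\alpha_0$ and large $N$,*
$$P\big(\lambda_N(H_{\alpha N})\ge\theta^{\alpha N}\big)\ge1-e^{-\alpha N/L}.$$

Much more is now known in the independent case. The threshold is sharp [X], [N-S]. The value $0.833N$ predicted in [K-M] was obtained in [D-S], [H] under numerical conditions, whose computer-assisted verification is announced in [Sh].

The proof of Theorem A, however, makes little use of independence. Let us call $(\xi^k)_{k\ge1}$ a *$b$-source* if, for all $k$ and $\sigma$,
$$P(\xi^k=\sigma\mid\xi^1,\dots,\xi^{k-1})\le2^{b-N}.$$
These are the block sources of Chor and Goldreich [C-G]. For example, offer an adversary $\lfloor2^b\rfloor$ fresh uniform patterns at each step, and let him keep one. Any rule for doing so, possibly randomized, will be called a *strategy*, and produces a $b$-source. (For this game in random satisfiability, see [P].)

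For a $b$-source, the one-step estimate [T1, Theorem 4.1] loses a factor $2^b$. The argument of [T1] then gives $\lambda_N(H_M)\ge2^{-KbM}$ up to $M=N/(Kb)$, with $K$ universal. We know of no better bound in the literature, and our purpose is to find how far it can be improved. Set
$$M_0=\min\Big(N\sqrt{\frac2b},\ \frac N{2b}\log_2(Nb)\Big).$$
In the three statements below, $0<\varepsilon\le1/2$, the number $L$ is large enough depending only on $\varepsilon$, and $L\le b\le N/L$.

**Theorem 1.1.** *There is a strategy for which $P(H_M=\emptyset)\ge1-\varepsilon$ whenever $M\ge(1+\varepsilon)M_0$.*

**Theorem 1.2.** *Every $b$-source satisfies $P(H_M=\emptyset)\le e^{-N/L}$ for $M\le M_0/26$. The same holds for $M\le(1-\varepsilon)M_0$, provided that*
$$b\le(\log_2N)^2/5000\qquad\text{or}\qquad b\ge(\ln N)^{200}.\tag{1.1}$$

In the first range we also find the best possible substitute for the factor $\theta^{\alpha N}$.

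**Theorem 1.3.** *Assume $b\le(\log_2N)^2/5000$ and $M\le(1-\varepsilon)M_0$. Every $b$-source satisfies*
$$P\big(\lambda_N(H_M)\ge2^{-bM^2/(2N)-\varepsilon N}\big)\ge1-e^{-N/L},\tag{1.2}$$
*while some strategy satisfies*
$$P\big(\lambda_N(H_M)\le2^{-bM^2/(2N)+\varepsilon N}\big)\ge1-\varepsilon.\tag{1.3}$$

Thus the game changes its nature when $b$ is of order $(\log N)^2$. We expect that condition (1.1) can be removed, but between its two ranges we have only determined the order of magnitude.

The results can be summarized by two informal principles.

**Principle I.** A $b$-source can make the equations $\xi^k\cdot y=z_k$ harder to solve in the solid cube by a factor $2^{b/N}$ per step, and no more.

**Principle II.** Passing from the solid cube to its vertices costs little more for a $b$-source than for independent patterns.

By the first principle, the adversary can confine $\xi^k\cdot x$ to an interval of length about $\sqrt{Nb}\,2^{-(M-k)b/N}$. He wins when these slabs use up the entropy of the cube, or when the thinnest ones fall between two integers. This accounts for the two terms in $M_0$.

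Section 2 proves the "no more" part of Principle I. Sections 3 and 4 prove two forms of Principle II. The lower bounds are deduced in Section 5, and the strategy is built in Section 6.

Several ideas are borrowed. Rounding a fractional solution by discrepancy methods appears in [C-V], [L-S-Z]. The second moment computation for slabs follows [A-P-Z], [T-M-R]. The use of nearly orthogonal replicas to obtain very strong concentration is due to Subag [Su]; see also [H-S]. Fourier methods were applied to the discrepancy of independent columns in [H-R], [B-D-M], and Lemma 4.3 uses dissociated sets as in [C]. The restoring drift of Section 6 is that of the self-balancing walk [A-L-S].

## 2. Solving the equations in the solid cube.

Put $\ell=bM/N$. We argue along an arbitrary sequence of parameters and sources such that
$$b\to\infty,\qquad N/b\to\infty,\qquad\ell\to\infty,\qquad\ell\le3\min(\sqrt b,\log_2N).\tag{2.1}$$
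In particular $M\ln b=o(N)$. Inequalities are claimed far enough along the sequence. Since the sequence is arbitrary, this yields the uniform statements of Section 1.

The letter $K$ denotes a universal constant that may vary. An event is *overwhelming* if its probability is at least $1-e^{-cN}$, with $c>0$ depending only on $\varepsilon$. We write $\|\cdot\|$ for Euclidean and operator norms.

Let $\Xi$ be the matrix with rows $\xi^1,\dots,\xi^M$. If $P_0$ is the uniform law on sign matrices, then
$$P(\Xi\in\mathcal A)\le2^{\ell N}P_0(\mathcal A)\le N^{3N}P_0(\mathcal A).\tag{2.2}$$

**Lemma 2.1.** *We have $P(\|\Xi\|>\ell\sqrt N)\le e^{-N}$.*

**Proof.** Using $1/4$-nets of the two spheres, the subgaussian inequality and (2.2), this probability is at most $2^{\ell N}9^{M+N}e^{-\ell^2N/8}$. □

**Lemma 2.2.** *Fix $\delta>0$. Let $V\subset\mathbb R^N$ be a subspace of dimension $o(N)$, and let $\xi$ be uniform. With probability at least $1-e^{-\delta^2N/10}$, some $w\in[-1,1]^N\cap V^\perp$ satisfies $\xi\cdot w\ge(1-\delta)N$.*

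**Proof.** By duality, the maximum of $\xi\cdot w$ is $\min_{v\in V}\|\xi-v\|_1$, and only those $v$ with $\|v\|_1\le2N$ matter. For fixed $v$ we have $E\|\xi-v\|_1\ge N$, so Hoeffding's inequality gives
$$P\big(\|\xi-v\|_1\le(1-\delta/2)N\big)\le e^{-\delta^2N/8}.$$
We sum over a net of $\ell_1$-mesh $\delta N/2$, with at most $(1+8/\delta)^{\dim V}$ points. □

For $z\in\mathbb R^M$, define
$$|z|_*^2=\sum_{k\le M}4^{(M-k)b/N}z_k^2.$$

**Proposition 2.3.** *With overwhelming probability, for every $z\in\mathbb R^M$ there is $y\in\mathbb R^N$ with*
$$\Xi y=z,\qquad\|y\|_\infty\le2^{\varepsilon\ell}|z|_*/N.$$

**Proof.** First fix $z$ with $|z|_*\le1$, and a small $\delta>0$. We construct vectors $y^k$, starting from $y^0=0$, and write $r_k=\|y^k\|$.

Let $V_k$ be spanned by $\xi^1,\dots,\xi^{k-1}$, by $y^{k-1}$, and by the coordinate vectors $e_i$ for which $|y_i^{k-1}|>\ell r_{k-1}/\sqrt N$. It is determined by the past and has dimension at most $M+N/\ell^2$. Except with conditional probability $2^be^{-\delta^2N/10}$, Lemma 2.2 provides a vector $w^k$ for $V_k$ and $\xi^k$. Set
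$$y^k=y^{k-1}+s_kw^k,\qquad s_k=\frac{z_k-\xi^k\cdot y^{k-1}}{\xi^k\cdot w^k},$$
and set $y^k=y^{k-1}$ if $w^k$ does not exist.

Suppose that every $w^k$ exists. Then $\Xi y^M=z$. Since $w^k\perp y^{k-1}$ and $\|w^k\|\ge\sqrt N/2$, the sequence $r_k$ is nondecreasing and $|s_k|\le2r_k/\sqrt N$. Large coordinates are not moved, so by induction
$$\|y^k\|_\infty\le(\ell+2)r_k/\sqrt N.\tag{2.3}$$
With $\zeta_k=\xi^k\cdot y^{k-1}/r_{k-1}$ (and $0/0=0$), we also have
$$r_k^2\le r_{k-1}^2\Big(1+\frac{\zeta_k^2}{(1-\delta)^3N}\Big)+\frac{Kz_k^2}{\delta N}.\tag{2.4}$$

By comparison with a Gaussian variable, the conditional mean of $\exp((1-\delta)\zeta_k^2/2)$ is at most $2^b\delta^{-1/2}\le2^{(1+\delta)b}$. Hence, except with probability $M2^{-N}$,
$$\forall j<M,\qquad\frac{1-\delta}2\sum_{k>j}\zeta_k^2\le\big((1+\delta)b(M-j)+N\big)\ln2.$$
Iterating (2.4) now gives $r_M^2\le K4^{K\delta\ell}/(\delta N)$. For $\delta$ a small multiple of $\varepsilon$, (2.3) yields $\|y^M\|_\infty\le2^{\varepsilon\ell-1}/N$.

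Finally, apply this to a $1/2$-net of the unit ball of $|\cdot|_*$, of cardinality at most $5^M=e^{o(N)}$. Every point of the ball has the form $\sum_{j\ge0}2^{-j}z^{(j)}$ with $z^{(j)}$ in the net. □

## 3. Rounding to a vertex.

**Proposition 3.1.** *Assume $\ell\le\frac1{50}\log_2N$. Consider numbers $\kappa_k\in[N^{-1/40},1]$ whose product $\Pi$ is at least $2^{-(1-\varepsilon)N}$. There is $\delta=\delta(\varepsilon)>0$ such that, with overwhelming probability, every $y\in[-\delta,\delta]^N$ satisfies*
$$\lambda_N\{x;\ \forall k\le M,\ |\xi^k\cdot(x-y)|\le3\kappa_k\sqrt N\}\ge2^{-\varepsilon N}\Pi.$$

Because of (2.2), we need a superexponentially small failure probability under $P_0$. We get it by exhibiting a family of solutions that is stable when the matrix is perturbed.

Given $y$, write $\bar x=x-y$. Say that a sign matrix $\Xi'$ is *good for $y$* if $\|\Xi'\|\le\ell\sqrt N$ and there is a probability $\mu$ on $Q_N$ such that
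$$|(\Xi'\bar x)_k|\le2\kappa_k\sqrt N\quad\text{for all }k\text{ and all }x\in\operatorname{supp}\mu,\tag{3.1}$$
$$\max_x\mu(\{x\})\le2^{-(1-\varepsilon/2)N}/\Pi,\tag{3.2}$$
$$\iint(\bar x\cdot\bar x')^2\,d\mu(x)\,d\mu(x')\le N^{7/6}\ln N.\tag{3.3}$$

**Lemma 3.2.** *If $\delta$ is small and $\|y\|_\infty\le2\delta$, the good matrices have $P_0$-probability at least $e^{-N}$.*

**Proof.** Fix a smooth even $\varphi$ with $1_{[-1/2,1/2]}\le\varphi\le1_{[-1,1]}$. With $g$ standard normal, let $\varphi_k(t)=\varphi(t/\kappa_k)/E\varphi(g/\kappa_k)$, so that $\varphi_k\le3/\kappa_k$. Put $\hat x=\bar x/\|\bar x\|$ and $\rho=\hat x\cdot\hat x'$.

The coordinates of $\hat x$ are at most $3/\sqrt N$ in absolute value. Replace the coordinates of a uniform $\xi$ by Gaussian ones, one at a time. As three moments agree, Taylor's formula gives a total error at most $K\kappa_k^{-6}/N\le N^{-5/6}$ in each of the following:
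$$E\varphi_k(\xi\cdot\hat x)\ge1-N^{-5/6},\qquad E\varphi_k(\xi\cdot\hat x)\varphi_k(\xi\cdot\hat x')\le R_k(\rho)+N^{-5/6}.$$
Here $R_k(\rho)=E\varphi_k(g)\varphi_k(g')$ for a standard normal pair of correlation $\rho$. Always $R_k\le3/\kappa_k$. Since $\varphi_k$ is even and supported in $[-1,1]$, the formula for the joint density shows that, for $|\rho|\le1-\delta$,
$$R_k(\rho)\le(1-\rho^2)^{-1/2}\cosh\frac\rho{1-\rho^2}\le e^{B\rho^2},\qquad B=B(\delta).$$

Let $\nu$ be the product probability on $Q_N$ with mean $y$. Its atoms are at most $2^{-N}e^{2\delta N}$. The condition $|\rho|>1-\delta$ forces $|x\cdot x'|\ge(1-9\delta)N$, so for small $\delta$ it has $\nu^{\otimes2}$-probability at most $2^{-(1-\varepsilon/4)N}$. Moreover $|\rho|\le4|\bar x\cdot\bar x'|/N$, and $\bar x\cdot\bar x'$ is a sum of bounded independent centered terms. Thus, for $\theta=\varepsilon/K$, we have $\iint e^{2\theta N\rho^2}d\nu\,d\nu\le2$ and $e^{\theta N}\le2^{\varepsilon N/4}$.

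Set $D=N^{1/6}$, $F(x)=\prod_k\varphi_k(\xi^k\cdot\hat x)$, and
$$Z=\int F\,d\nu,\qquad Y=\iint F(x)F(x')e^{\theta N\rho^2}d\nu\,d\nu\ \ge Z^2.$$
Since $M=o(N)$, under $P_0$ we have $EZ\ge e^{-D}$ and
$$EY\le e^{D/2}\big(2+3^M2^{-\varepsilon N/2}\big)\le e^D.$$
By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-3D}/8$ we have both $Z\ge e^{-D}/2$ and $Y\le8e^{4D}$.

On this event $\mu=F\nu/Z$ satisfies (3.1) and (3.2). Jensen's inequality gives $\theta N\iint\rho^2d\mu\,d\mu\le\ln(Y/Z^2)\le7D$, whence (3.3). Lemma 2.1 takes care of the norm. □

**Proof of Proposition 3.1.** Recall [T2, Proposition 2.1.1]: in a product of $n$ probability spaces, the points at Hamming distance at least $t$ from a set $\mathcal A$ have probability at most $e^{-t^2/n}/P(\mathcal A)$. Use this with $n=MN$ and $t=N^{3/2}\ln N$, for each of the at most $N^{3N}$ points $y'$ of the grid $N^{-2}\mathbb Z^N\cap[-2\delta,2\delta]^N$. By (2.2), with overwhelming probability, for each such $y'$ the matrix $\Xi$ differs in at most $t$ entries from a matrix $\Xi'$ that is good for $y'$.

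We also assume $\|\Xi\|\le\ell\sqrt N$, and the conclusion of Proposition 2.3 with $1/4$ in place of $\varepsilon$.

Let $\eta=N^{-1/18}$. Given $y$, take a grid point $y'$ with $\|y'-(1+\eta)y\|_\infty\le N^{-2}$, and the corresponding $\Xi'$ and $\mu$. Write $\bar x=x-y'$, $\Delta=\Xi-\Xi'$ and $C=\int\bar x\bar x^Td\mu$. The left side of (3.3) is the squared Hilbert–Schmidt norm of $C$, so
$$\int\|\Delta\bar x\|^2d\mu=\operatorname{tr}(\Delta^T\Delta C)\le\|\Delta\|\,\|\Delta\|_{HS}\|C\|_{HS}\le N^{\frac12+\frac34+\frac7{12}+o(1)}.$$
Hence $\|\Delta\bar x\|\le N^{11/12+o(1)}$ on a set $S\subset\operatorname{supp}\mu$ with $\mu(S)\ge1/2$.

For $x\in S$, Proposition 2.3 gives $w$ with $\Xi w=\Delta\bar x$ and
$$\|w\|_\infty\le2^{5\ell/4}N^{-1/12+o(1)}\le\eta.$$
The point $u=(x-w)/(1+\eta)$ lies in $[-1,1]^N$ and satisfies $\|u-x\|_\infty\le2\eta$. Also
$$(1+\eta)\,\Xi(u-y)=\Xi'\bar x+\Xi\big(y'-(1+\eta)y\big),$$
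so that $|\xi^k\cdot(u-y)|\le2\kappa_k\sqrt N+1$.

Round $u$ to a vertex $x^*$ with independent coordinates of mean $u$. Each coordinate differs from that of $x$ with probability at most $\eta$. Since $\kappa_k^2/\eta\ge N^{1/180}$, Bernstein's inequality shows that with positive probability $|\xi^k\cdot(x^*-u)|\le\kappa_k\sqrt N/2$ for all $k$, and $x^*$ differs from $x$ in at most $2\eta N$ places.

Such an $x^*$ belongs to the set to be measured, and it arises from at most $2^{o(N)}$ points $x$. By (3.2), $|S|\ge2^{(1-\varepsilon/2)N-1}\Pi$, which completes the proof. □

## 4. Rounding to a vertex, II.

For large $b$ we need a far higher precision. Put $\Lambda=\ln N$. In this section $b\ge\Lambda^{200}$, so that $M\le N\Lambda^{-198}$. The source enters only through (2.2).

**Proposition 4.1.** *With overwhelming probability, for every $y$ with $\|y\|_\infty\le\Lambda^{-70}$ there is $x\in Q_N$ with $\|\Xi(x-y)\|_\infty\le10\Lambda^5$.*

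Let $v_1,\dots,v_N\in Q_M$ be the columns of $\Xi$. For $\omega\in\mathbb R^M$ put
$$\psi(\omega)=\Big(\frac1N\sum_{i\le N}\sin^2(v_i\cdot\omega)\Big)^{1/2},\qquad\Omega=\{\psi\le\Lambda^{-13}\}.$$
The function $\psi$ is even, subadditive and $\pi$-periodic in each variable. The adversary can create unexpected frequencies in $\Omega$, and our first task is to limit them.

**Lemma 4.2.** *With overwhelming probability, whenever $q\le\Lambda^3$ and $\psi(\omega^a)\le\Lambda^{-9}$ for $a\le q$, the set*
$$B=\{v\in Q_M;\ \forall a\le q,\ |\sin(v\cdot\omega^a)|\le\Lambda^{-7}\}$$
*satisfies $\lambda_M(B)\ge N^{-10}$.*

**Proof.** Approximate each $\omega^a$, modulo $\pi$, by a point of the grid $N^{-2}\mathbb Z^M\cap[0,\pi]^M$. Define $B'\subset B$ using these points and the threshold $\Lambda^{-7}/2$. By Markov's inequality, all but $9N/\Lambda$ columns belong to $B'$.

There are at most $2^N$ possible sets $B'$. By (2.2), a given set of measure less than $N^{-10}$ contains half of the columns with probability at most $N^{3N}2^NN^{-5N}$. □

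From now on we fix a matrix with this property and with $\|\Xi\|\le\ell\sqrt N$. Let $\langle\omega\rangle\in[-\pi/4,\pi/4)^M$ be the reduction of $\omega$ modulo $\pi/2$.

**Lemma 4.3.** *There are $\omega^1,\dots,\omega^q\in[0,\pi]^M$, with $q\le\Lambda^3$, such that for each $\omega\in\Omega$ one can find $\epsilon_a\in\{0,\pm1\}$ for which $\beta=\langle\omega-\sum\epsilon_a\omega^a\rangle$ satisfies*
$$\|\beta\|\le\Lambda,\qquad\|\beta\|_\infty\le\Lambda^{-6}.$$

**Proof.** We claim that some set $S$ of at most $15\Lambda$ indices has the property
$$\psi(\omega)\le\Lambda^{-9},\quad\max_{k\in S}|\langle\omega\rangle_k|\le1/N\quad\Longrightarrow\quad\|\langle\omega\rangle\|_\infty\le\Lambda^{-6}.\tag{4.1}$$
Otherwise we find successively $\sigma^j$ and $k_j$, for $j\le\lfloor15\Lambda\rfloor$, such that $\psi(\sigma^j)\le\Lambda^{-9}$ and $|\langle\sigma^j\rangle|$ is at most $1/N$ at $k_1,\dots,k_{j-1}$ but exceeds $\Lambda^{-6}$ at $k_j$. Since $2^{\lfloor15\Lambda\rfloor}>N^{10}$, the set $B$ of these frequencies contains distinct $v,v'$ that agree outside the indices $k_j$. Take the largest $j$ such that they differ at $k_j$. Modulo $\pi$,
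$$(v-v')\cdot\sigma^j=\pm2\langle\sigma^j\rangle_{k_j}+O(\Lambda/N).$$
This is impossible, as the sine of the left side is at most $2\Lambda^{-7}$ in absolute value.

Call $\omega$ *small* if $\|\langle\omega\rangle\|\le\Lambda$ and $|\langle\omega\rangle_k|\le1/N$ for $k\in S$. Choose a maximal family $\omega^1,\dots,\omega^q$ in $\Omega\cap[0,\pi]^M$, with $q\le\lfloor\Lambda^3\rfloor$, that has no small nontrivial combination with coefficients in $\{0,\pm1\}$.

Suppose $q=\lfloor\Lambda^3\rfloor$. Among the $2^q$ subset sums, some $n\ge2^q(2N)^{-|S|}\ge N^{11}$ have reductions that agree within $1/N$ on $S$. Any two of them, $\sigma$ and $\sigma'$, satisfy $\|\langle\sigma-\sigma'\rangle\|>\Lambda$. Since $|\cos2t|\le e^{-2t^2}$ for $|t|\le\pi/4$,
$$\int\Big|\sum_\sigma e^{2iv\cdot\sigma}\Big|^2d\lambda_M(v)\le n+n^2e^{-2\Lambda^2}.$$
On the set $B$ of the $\omega^a$, each term has real part at least $1/2$. The integral is therefore at least $N^{-10}n^2/4$, a contradiction.

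So $q<\lfloor\Lambda^3\rfloor$. By maximality, for each $\omega\in\Omega$ some $\omega-\sum\epsilon_a\omega^a$ is small. Its $\psi$-value is at most $\Lambda^{-10}$, so (4.1) applies. □

Let $r=\lfloor\Lambda^5\rfloor$. Let $\mathcal W$ consist of the $w\in\{0,\pm1\}^M$ that have at most $r$ nonzero coordinates and satisfy $|\omega^a\cdot w|\le1/N$ for all $a\le q$. As $2^r>N^{2q}$, the pigeonhole principle shows that every set of $r$ indices supports a nonzero element of $\mathcal W$.

**Lemma 4.4.** *There is a subspace $V\subset\mathbb R^M$ of dimension at most $2r$, containing the $\omega^a$, such that every $u\in V^\perp$ can be written $u=\sum_{j\le M}c_jw_j$ with $w_j\in\mathcal W$ and $\|c\|_1\le2r\|u\|_1$.*

**Proof.** Let $\mathcal P=\{\sigma;\ \forall w\in\mathcal W,\ |\sigma\cdot w|\le1\}$, and fix $R>0$. Maximize
$$(2r)^{-j}\big|\det(\sigma^a_{k_i})_{a,i\le j}\big|$$
over $0\le j\le r$, over indices $k_i$, and over $\sigma^a\in\mathcal P$ of norm at most $R$. The empty determinant is $1$.

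If $j=r$, Cramer's rule bounds the entries of the inverse matrix by $1/(2r)$. Take a nonzero $w\in\mathcal W$ supported by the $k_i$. Applying the inverse to $(\sigma^a\cdot w)_a$ gives $\|w\|_\infty\le1/2$, which is absurd. Hence $j<r$.

Given $\sigma\in\mathcal P$ of norm at most $R$, subtract the combination of the $\sigma^a$ that agrees with it at the $k_i$. Each coordinate of the difference is a ratio of determinants of orders $j+1$ and $j$, and so is at most $2r$ in absolute value. Letting $R\to\infty$ along a subsequence, we obtain a subspace of dimension less than $r$ within $\ell_\infty$-distance $2r$ of every point of $\mathcal P$. Adjoin the $\omega^a$ to it to form $V$.

For $u\in V^\perp$ and $\sigma\in\mathcal P$ we have $|\sigma\cdot u|\le2r\|u\|_1$. By the bipolar theorem, $u\in2r\|u\|_1\operatorname{conv}\mathcal W$. A representation of least $\ell_1$-norm can be chosen with at most $M$ terms. □

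For $\omega\in\Omega$ put $\tilde\omega=\sum\epsilon_a\omega^a+\beta$, with a measurable choice in Lemma 4.3. Then $\tilde\omega\equiv\omega$ modulo $\pi/2$, and
$$|\tilde\omega\cdot w|\le2/\Lambda\quad(w\in\mathcal W),\qquad|\tilde\omega\cdot u|\le\Lambda\|u\|\quad(u\in V^\perp).\tag{4.2}$$

Call a set $I$ of columns a *block* if
$$\Big|\prod_{i\in I}\cos(v_i\cdot\omega)\Big|\le\epsilon_0:=\exp(-N\Lambda^{-61})\qquad\text{for all }\omega\notin\Omega.$$
Let $f$ be the law of $\sum_{i\in I}x_iv_i$ for uniform signs, and let $s$ be a *mode*, that is, a point where $f$ is maximal. Thus $f(s)\ge e^{-2M\Lambda}$. Starting from a mode allows us to dispense with a local limit theorem.

**Lemma 4.5.** *Consider a block and $w_1,\dots,w_M\in\mathcal W$. Write $Wc=4\sum c_jw_j$, and call $c'\in\mathbb Z^M$ attainable if $f(s+Wc')>0$.*

(a) *If $c\in\mathbb Z^M$ and $\|c\|_1\le N\Lambda^{-62}$, some attainable $c'$ satisfies $\|c-c'\|_1\le\|c\|_1/2$.*

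(b) *If $c\in\mathbb R^M$, $\|c\|_1\le N^2$, $Wc\in V^\perp$ and $\|Wc\|\le N\Lambda^{-65}$, some attainable $c'$ satisfies $\|c-c'\|_1\le KN\Lambda^{-63}$.*

**Proof.** Put $F(c)=f(s+Wc)$ on $\mathbb Z^M$, and for $c\in\mathbb R^M$ put
$$G(c)=(2\pi)^{-M}\int_{\Omega\cap[0,2\pi]^M}e^{-i\omega\cdot s-i\tilde\omega\cdot Wc}\prod_{j\in I}\cos(v_j\cdot\omega)\,d\omega.$$
Fourier inversion gives $|F-G|\le\epsilon_0$ on $\mathbb Z^M$, so $|G|\le2f(s)$ there. By (4.2), the frequencies of $G$ in each variable are at most $h=8/\Lambda$ in absolute value.

(a) For a function with such frequencies, a unit difference in one variable multiplies the supremum over $\mathbb Z^M$ by at most $Kh$. Indeed, the function is unchanged by convolution in this variable with $(h\chi(hn))_{n\in\mathbb Z}$, where $\hat\chi$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The differences of this kernel have $\ell_1$-norm at most $Kh$.

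Let $m=\|c\|_1\ge1$. Go from $c$ to $0$ by $m$ unit steps, with difference operators $\nabla_1,\dots,\nabla_m$, and expand
$$f(s)=F(0)=\prod_{j\le m}(1+\nabla_j)F(c).$$
If the conclusion fails, all terms of order at most $m/2$ vanish. Then
$$f(s)\le2^m\big(2(K/\Lambda)^{m/2}f(s)+2^m\epsilon_0\big)<f(s),$$
a contradiction.

(b) Let $T=N\Lambda^{-64}$, $D=\lceil20T\rceil$ and $g(t)=\operatorname{Re}G(tc)$. By (4.2), $|g^{(D)}|\le T^D$. Also $g(0)\ge2e^{-D}$. Interpolate $g$ at the nodes $1+jN^{-3}$, $0\le j<D$. At $0$ the error is at most $(2T)^D/D!\le e^{-D}$, and the Lagrange coefficients are at most $(2N^3)^D$. Hence some node $t$ satisfies
$$|G(tc)|\ge N^{-4D},\qquad\|tc-c\|_1\le1.$$

Write $tc=c^0+\alpha$, with $c^0\in\mathbb Z^M$ and $\alpha\in[0,1]^M$. The binomial series, applied under the integral, gives Newton's formula with forward differences:
$$G(tc)=\sum_{n\in\mathbb N^M}\ \prod_j\binom{\alpha_j}{n_j}\,\nabla^nG(c^0).$$
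The coefficients are at most $1$ in absolute value, $|\nabla^nG|\le h^{\|n\|_1}$, and at most $2^{M+j}$ indices have $\|n\|_1\le j$. Let $D'=\lceil5D\Lambda\rceil\le KN\Lambda^{-63}$. If no $c^0+n$ with $\|n\|_1\le D'$ were attainable, we would get
$$|G(tc)|\le2^M4^{D'}\epsilon_0+2^M\sum_{j>D'}(2h)^j\le e^{-D'}<N^{-4D}.\qquad\square$$

**Proof of Proposition 4.1.** *Step 1: choice of the blocks.* Let $U=\Xi^TV\subset\mathbb R^N$. Take an Auerbach basis $(\sigma^a)$ of $U$ for the $\ell_1$-norm, and put $p_i=\sum_a|\sigma^a_i|$. Then $\sum p_i\le2r$, and $|\sigma_i|\le p_i\|\sigma\|_1$ for all $\sigma\in U$. Call $i$ *light* if $p_i\le\Lambda^{32}/N$. All but $2N\Lambda^{-27}$ indices are light.

Let $J=\lceil2\Lambda\rceil$. Form disjoint sets $I_1,\dots,I_J$ by sending each light index, independently, to $I_j$ with probability $\Lambda^{-34}$. Let $I_0$ consist of all remaining indices. For $\omega\notin\Omega$, the mean of $\sum_{i\in I_j}\sin^2(v_i\cdot\omega)$ is at least $N\Lambda^{-60}/2$. Chernoff's bound and the grid of Lemma 4.2 therefore provide a choice for which $I_1,\dots,I_J$ are blocks and $\sum_{i\notin I_0}p_i\le1/2$.

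*Step 2: compensation of the modes.* Let $s_j$ be a mode of $I_j$. Define $y^*$ to be $0$ on $I_0$ and, on $I_j$, the barycenter of the sign vectors that produce $s_j$. Then $\Xi y^*=\sum s_j$. By Jensen's inequality, the barycenter $m$ of a set of measure $p$ satisfies $e^{\|m\|^2}\le e^{\|m\|^2/2}/p$. Hence $\|y^*\|^2\le4JM\Lambda\le KN\Lambda^{-196}$.

For $\sigma\in U$, the light coordinates have Euclidean norm at most $\Lambda^{16}N^{-1/2}\|\sigma\|_1$. Thus
$$|\sigma\cdot(y-y^*)|\le2\Lambda^{-70}\|\sigma\|_1\le4\Lambda^{-70}\sum_{i\in I_0}|\sigma_i|.$$
By Hahn–Banach, there is $x^1$ supported by $I_0$ with $\|x^1\|_\infty\le4\Lambda^{-70}$ and $y-y^*-x^1\in U^\perp$.

An extreme point $x^2$ of $\{x\in[-1,1]^{I_0};\ \Xi x=\Xi x^1\}$ has at most $M$ coordinates different from $\pm1$. Moving only these, we find in the same way $x^3\in[-1,1]^{I_0}$ with $x^3-x^2\in U^\perp$ and at most $2r$ such coordinates. The vector $u=\Xi(y-y^*-x^3)$ belongs to $V^\perp$, and
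$$\|u\|\le\ell\sqrt N\big(\|y-y^*-x^1\|+2\sqrt M\big)\le N\Lambda^{-65}.$$

*Step 3: absorption of $u$.* By Lemma 4.4, $u=Wc$ for suitable $w_j$, with $\|c\|_1\le N^2$. The Beck–Fiala theorem [B-F] states that if a $0$–$1$ matrix has at most $r$ ones per column, any real vector can be rounded to neighboring integers while changing each coordinate of its image by at most $r$. Applying it to the positive and negative parts of the $w_j$, we get $c^*\in\mathbb Z^M$ with $\|c-c^*\|_\infty\le1$ and $\|u-Wc^*\|_\infty\le8r$.

Lemma 4.5(b) gives $c^1$, attainable for $I_1$, with $\|c^*-c^1\|_1\le N\Lambda^{-62}$. By Lemma 4.5(a), each further block halves the $\ell_1$-norm of the remainder. The remainder is an integer vector and $2^{J-1}>N$, so it ends at $0$. We have thus found signs on $I_1\cup\dots\cup I_J$ that produce exactly $\sum s_j+Wc^*$. Rounding $x^3$ to the nearest vertex on $I_0$ adds an error at most $2r$, for a total of at most $10r$. □

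## 5. Proof of Theorem 1.2 and of (1.2).

Assume first (2.1) and
$$\ell\le\min\Big((1-\varepsilon)\sqrt{2b},\ \tfrac1{50}\log_2N\Big).\tag{5.1}$$
Put $\varepsilon'=\varepsilon/4$ and $\kappa_k=2^{-(M-k)b/N-\varepsilon'\ell}\ge N^{-1/40}$. Since $\ell M=\ell^2N/b\le2(1-\varepsilon)N$,
$$\log_2(1/\Pi)\le\frac{bM^2}{2N}+2\varepsilon'N\le(1-\varepsilon')N.$$
We use Propositions 2.3 and 3.1 with $\varepsilon'$. The first gives $y$ with $\xi^k\cdot y=3\kappa_k\sqrt N$ and $\|y\|_\infty\le3\sqrt{M/N}=o(1)$. All the points counted by the second lie in $H_M$. Thus, with overwhelming probability,
$$\lambda_N(H_M)\ge2^{-bM^2/(2N)-3\varepsilon N/4}.\tag{5.2}$$

If $b\le(\log_2N)^2/5000$, condition (5.1) follows from $M\le(1-\varepsilon)M_0$. To ensure $\ell\to\infty$, replace $M$ by $\lceil Nb^{-3/4}\rceil$ if it is smaller; this changes $bM^2/N$ by $o(N)$. We have proved (1.2), and Theorem 1.2 in this range.

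In the other ranges we take $M$ as large as allowed, since $H_M$ decreases with $M$. If $(\log_2N)^2/5000<b<\Lambda^{200}$ and $M=\lfloor M_0/26\rfloor$, then $\ell\le(\frac1{52}+o(1))\log_2N$. So (5.1) holds with $\varepsilon=1/50$, and (5.2) applies.

Finally, let $b\ge\Lambda^{200}$, so that $\ell\le\frac{1-\varepsilon}2\log_2(Nb)$. Proposition 2.3 gives $y$ with $\xi^k\cdot y=10\Lambda^5$ for all $k$, and
$$\|y\|_\infty\le10\Lambda^5\,2^{(1+\varepsilon)\ell}\sqrt{\frac\ell{Nb}}\le K\Lambda^6N^{-\varepsilon^2/2}.$$
Proposition 4.1 then produces a point of $H_M$. □

## 6. Proof of Theorem 1.1 and of (1.3).

The adversary will keep small a combination of the patterns whose coefficients are positive and large. We assume (2.1), and set
$$s=\varepsilon/30,\qquad\tau^2=\frac{2(1-5s)b\ln2}N,\qquad\gamma=1+\frac{\tau^2}2.$$
Then $\tau\to0$ and $2^{(1-6s)b/N}\le\gamma\le2^{b/N}$.

We first define ideal patterns $\eta^k$. Let $a^0=0\in\mathbb R^N$. Given the past, the $\eta^k_i$ are independent signs whose mean $m^k_i$ is $-\tau a_i^{k-1}$, truncated to $[-1,1]$. We then put
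$$a^k=\gamma(a^{k-1}+\tau\eta^k).$$
The $N$ coordinates of this process are independent and identically distributed.

**Lemma 6.1.** *Uniformly in $k$, we have $E(a^k_i)^2\le1+o(1)$ and $E(a^k_i)^4\le K$.*

**Proof.** When $\tau|a_i^{k-1}|\ge1$, the next sign points toward $0$. By induction $\tau|a^k_i|\le1+2\tau^2$, so that $a^{k-1}_im^k_i\le-(1-2\tau^2)\tau(a^{k-1}_i)^2$. If $A_k$ and $B_k$ are the second and fourth moments, expansion gives
$$A_k\le(1-\tau^2+K\tau^4)A_{k-1}+\tau^2+K\tau^4,$$
$$B_k\le(1-\tau^2)B_{k-1}+K\tau^2(A_{k-1}+1).$$
Both bounds follow by induction. □

**Lemma 6.2.** *There is a strategy, coupled with the ideal process, such that $P(\xi^k\ne\eta^k)\le2^{-s^2b}$ for every $k$, and $\xi^k$ is always either $\eta^k$ or the first pattern offered.*

**Proof.** The conditional density of $\eta^k$ is $p_k(\sigma)=\prod_i(1+m^k_i\sigma_i)$. For $|m|\le1$, the binomial series gives
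$$\tfrac12\big((1+m)^{1+s}+(1-m)^{1+s}\big)\le1+\tfrac12s(1+s)m^2+m^4.$$
By independence of the coordinates and Lemma 6.1,
$$E\,p_k(\eta^k)^s\le\exp\big(s(1+2s)N\tau^2/2\big)\le2^{s(1-3s)b}.$$
Let $T=2^{(1-s)b}$, and let $\theta_k$ be the conditional probability that $p_k(\eta^k)>T$. Then $E\theta_k\le2^{-2s^2b}$.

With probability $\theta_k$, the adversary draws $\eta^k$ privately from $p_k$ conditioned on $\{p_k>T\}$. Otherwise he examines the $d=\lfloor2^b\rfloor$ patterns offered, followed by private uniform ones. He accepts $\sigma$ with probability $1_{\{p_k(\sigma)\le T\}}p_k(\sigma)/T$, and $\eta^k$ is the first pattern accepted. Thus $\eta^k$ has the required conditional law.

He keeps $\eta^k$ if it was offered, and the first offered pattern if not. The latter has probability at most
$$E\big(\theta_k+(1-\theta_k)e^{-(1-\theta_k)d/T}\big)\le2^{-2s^2b}+T/d\le2^{-s^2b}.\qquad\square$$

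Put $t_k=\tau\gamma^{M-k+1}$.

**Lemma 6.3.** *With probability $1-o(1)$,*
$$\forall x\in H_M,\qquad\sum_{k\le M}t_k|\xi^k\cdot x|\le\ell N.\tag{6.1}$$

**Proof.** It suffices to show that $\|\sum t_k\xi^k\|\le\ell\sqrt N$. We have $\sum t_k\eta^k=a^M$ and $E\|a^M\|^2\le2N$. Also, since $\ell\le3\sqrt b$,
$$E\sum_kt_k^2\,1_{\{\xi^k\ne\eta^k\}}\le2\cdot4^\ell\,2^{-s^2b}=o(1).$$
It remains to see that both $\Xi$ and $(\eta^k_i)$ have norm at most $\ell\sqrt N$ with probability $1-o(1)$. For $\Xi$ this is Lemma 2.1. The same net argument, with Azuma's inequality, bounds the norm of $(\eta^k_i-m^k_i)$ by $K\sqrt N$. Finally, $E\sum_{k,i}(m^k_i)^2\le2MN\tau^2\le4\ell N$. □

We now distinguish two cases.

*Case 1: $\gamma^M\ge10\ell\sqrt{Nb}$.* If two patterns differ in an odd number of places, their scalar products with any $x\in Q_N$ differ by at least $2$. Consider the first $n=\lfloor\tau^{-2}/2\rfloor$ disjoint pairs of consecutive patterns. Here $n\to\infty$ and $2n\le M$.

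The conditional mean of $\prod_i\eta^k_i$ is at most $|m^k_1|$ in absolute value, and $E|m^k_1|\le2\tau$. By the weak law for martingale differences and Lemma 6.2, with probability $1-o(1)$ at least $n/3$ of the pairs differ in an odd number of places. For $k\le2n$ we have $t_k\ge\tau\gamma^M/2$. Every $x\in Q_N$ then satisfies
$$\sum_kt_k|\xi^k\cdot x|\ge\frac{n\tau\gamma^M}3\ge\frac{\gamma^M}{7\tau}>\ell N.$$
By Lemma 6.3, $H_M$ is empty with probability $1-o(1)$.

*Case 2: $\gamma^M<10\ell\sqrt{Nb}\le30b\sqrt N$.* Let $\mathcal G_k$ be the event that $|m^k_i|\le1/2$ for at least half of the indices $i$. It is determined before step $k$ and fails with probability at most $2^N(8\tau^2)^{N/2}$.

Fix $x$. On $\mathcal G_k$, the Berry–Esseen theorem and the last assertion of Lemma 6.2 show that the conditional law of $\xi^k\cdot x$ has atoms at most $K/\sqrt N$. The conditional mean of $\exp(-t_k|\xi^k\cdot x|/b)$ is therefore at most
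$$\frac K{\sqrt N}\Big(1+\frac b{t_k}\Big)\le Kb\,\gamma^{-(M-k+1)}.$$
Let $\mathcal G$ be the intersection of the $\mathcal G_k$ and of (6.1), so that $P(\mathcal G)\to1$. As $\ell N/b=M$,
$$E\big(1_{\mathcal G}\lambda_N(H_M)\big)\le e^M(Kb)^M\gamma^{-M^2/2}\le2^{-(1-6s)bM^2/(2N)+o(N)}.$$

Since $bM^2/N\le9N$, in either case we have, with probability $1-o(1)$,
$$\lambda_N(H_M)\le2^{-bM^2/(2N)+\varepsilon N}.\tag{6.2}$$
This proves (1.3), which is trivial when $M<Nb^{-3/4}$.

For Theorem 1.1, take $M=\lceil(1+\varepsilon)M_0\rceil$, so that (2.1) holds. If $\ell\ge(1+\varepsilon)\sqrt{2b}$, the right side of (6.2) is less than $2^{-N}$, so $H_M$ is empty. Otherwise $\ell\ge\frac{1+\varepsilon}2\log_2(Nb)$, hence $\gamma^M\ge(Nb)^{1/2+\varepsilon/4}$, and we are in Case 1. □
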